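# The Least Bias of the Regenerative Ratio Estimator over All Stopping Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-average estimator of Regenerative Rejection Sampling is the self-normalized importance sampling estimator, stopped when the cumulative weight first exceeds a threshold. This stopping time is known to lower the bias from order $1/n$ to order $1/n^2$, where $n$ is the expected number of proposals. We ask how far the bias can be lowered by the choice of stopping time alone.

We answer this question for every target $f$ and proposal $g$ with the same support. Up to a factor $1+o(1)$ in $n$, the least bias, measured uniformly over test functions with values in $[0,1]$, is
$$\mathbb E_f\Big[\big(1-\log(1+n\,g(X)/f(X))\big)_+\Big].$$
We also give an explicit one-line rule whose cost is asymptotically within a factor $2/(e-1)\approx1.164$ of the optimum whenever the weights are unbounded. Its bias is exponentially small if the weights have an exponential moment. If they are bounded, the rule makes the ordinary ratio estimator exactly unbiased, even with adaptive proposals. No spread-out condition is needed.

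## 1 Introduction

Many Monte Carlo estimators are ratios of two sums. This is the case whenever a target density is known only up to a constant, and whenever a steady-state mean is estimated from regenerative cycles. Such ratios are biased. The bias is harmless in one long run, but it remains when many independent runs are averaged, and eventually dominates the error.

*Regenerative Rejection Sampling* (RRS), studied by Bozzi [3], combines the two settings. It draws independent proposals and holds each of them for a time equal to its importance weight, a process that also appears in [9]. The run ends with the first cycle that crosses a threshold $t$. By a theorem of Meketon and Heidelberger [10], the time average then has bias $O(1/t^2)$, one order better than with a fixed number of proposals.

The formula for the estimator is the same in both cases, so the whole improvement comes from the decision of when to stop. This suggests a question that we have not found in the literature: *what is the least bias that any stopping rule can achieve?*

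In this paper we show that the answer depends only on the tail of the weights, and that $1/t^2$ is not a barrier. For light-tailed unbounded weights, bias $\delta$ requires asymptotically $e-1$ times the upper $\delta$-quantile, under the target, of the likelihood ratio $f/g$. In the Gamma example of [3], the least bias after $n$ proposals on average is $\exp\{-(1+o(1))\,n/(e-1)\}$.

### 1.1 General Outline

- Section 2 defines the problem and reviews earlier work.
- Section 3 introduces an explicit stopping rule and gives non-asymptotic bounds on its bias, cost and mean square error.
- Section 4 determines the least possible bias (Theorem 4.1).
- Section 5 compares the explicit rule with the optimum and discusses limitations.
- Section 6 concludes.

## 2 Stopped Ratio Estimators: Background

### 2.1 Basic Definitions

Let $f$ and $g$ be probability densities with the same null sets. We can evaluate $f_\propto=\mu f$, where $\mu>0$ is unknown, and we write $w=f_\propto/g$. Let $X_1,X_2,\dots$ be i.i.d. with density $g$, and set
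$$W_n=w(X_n),\qquad T_n=W_1+\dots+W_n .$$
A generic weight $W$ is positive and has mean $\mu$. No further assumption is made. The quantity of interest is $q=\mathbb E_f[h]$.

**Definition 2.1 (Stopping rule and bias).** A *stopping rule* is an almost surely finite stopping time $\tau\ge1$ for the sequence $\{X_n\}$, possibly using independent auxiliary randomness. It defines the estimator
$$\hat q_\tau(h)=\frac1{T_\tau}\sum_{n=1}^{\tau}W_nh(X_n).$$
The *bias* of the rule and the *least bias at cost* $n$ are
$$b(\tau)=\sup_{0\le h\le1}\big|\mathbb E[\hat q_\tau(h)]-\mathbb E_f[h]\big|,\qquad b^*(n)=\inf\{b(\tau):\mathbb E[\tau]\le n\}.$$

Since $wg=\mu f$, we have $\mathbb E[\hat q_\tau(h)]=\mathbb E_f[\rho_\tau h]$, where
$$\rho_\tau(x)=\mu\sum_{n\ge1}\mathbb E\Big[\frac{\mathbb I(\tau\ge n)}{T_\tau}\,\Big|\,X_n=x\Big].\tag{2.1}$$
Hence
$$b(\tau)=\mathbb E_f[(1-\rho_\tau)_+]=\tfrac12\,\mathbb E_f|1-\rho_\tau| .$$
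This is also the total variation error of one point resampled from the weighted output.

Two decreasing functions describe the tail of the weights:
$$\mathcal E(u)=\mathbb E_f\Big[\Big(1-\frac uw\Big)_+\Big]=\frac{\mathbb E[(W-u)_+]}{\mu},\qquad \Psi(u)=\mathbb E_f\Big[\Big(1-\log\Big(1+\frac uw\Big)\Big)_+\Big].$$
Both tend to $0$ as $u\to\infty$. We will use that $\mathcal E\le\Psi$ and that $\mathbb E[W\wedge u]=\mu(1-\mathcal E(u))$.

### 2.2 Known Results

For a fixed sample size $n$, the bias is generally of exact order $1/n$ under moment conditions [6]. For the first-passage rule $N(t)=\inf\{n:T_n>t\}$, it is $O(t^{-2})$, provided $h$ is bounded and $W$ has a third moment and an absolutely continuous component [10], [3, Theorem 6.1]. The coefficient of $t^{-2}$ is generally non-zero [1]. Under the same assumptions, [3, Theorem 6.2] gives a non-asymptotic bound of order $t^{-3/2}$.

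Smaller biases have been obtained by changing more than the stopping time. Iterated resampling with a burn-in gives an exponentially small bias for bounded weights [4]. Couplings remove the bias by adding signed correction terms [6].

The closest idea to ours is due to Lahiri [7] and Midzuno [11], who keep the ratio formula and change the sampling design. Their scheme draws the first unit with probability proportional to its weight, which here means starting from an exact target sample (see also [9, Section 4]). In our problem, every draw comes from $g$ and enters the estimator with its usual weight.

Finally, $\mathcal E$ governs the problem of *selecting* one proposal. Block and Polyanskiy [2] show that selecting among $n$ proposals has total variation error at least $\mathcal E(\mu n)$. Rejection sampling with weights clipped at $C$ has error at most $\mathcal E(C)$ (see, e.g., [12]). Our lower bound follows the strategy of [2], which is to bound the density of the output.

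## 3 The Ceiling Rule

### 3.1 The Algorithm

If $T_\tau$ were constant, Wald's identity would make $\hat q_\tau$ unbiased. The overshoot prevents this. However, we can randomize the stopping time so that the conditional mean of $1/T_\tau$, given all the proposals, is constant as long as no weight is too large.

Fix a *threshold* $t\ge0$ and a *window* $C>0$. Define the *ceiling* $L_n$, its increment $\Delta_n$, and a stopping probability $p_n$ by
$$L_n=C+\max\{t,T_n\},\qquad \Delta_n=L_n-L_{n-1},\qquad p_n=\min\Big\{1,\ \frac{\Delta_n}{C}\cdot\frac{T_n}{L_{n-1}}\Big\}.\tag{3.1}$$

> **Algorithm 1 (Ceiling rule).**
> **Input:** proposal $g$, threshold $t$, window $C$.
> For $n=1,2,\dots$, draw $X_n\sim g$ and stop with probability $p_n$.
> **Output:** $\hat q_\tau(h)$, where $\tau$ is the number of draws.

The window need not bound the weights. For later use, we allow the run to start from an accumulated weight $T_0=s\in[0,t]$. Let
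$$P_n=\prod_{i=1}^n(1-p_i),\qquad D_n=P_n/L_n .$$
Thus $P_n$ is the conditional probability of $\{\tau>n\}$ given the proposals.

**Lemma 3.1.** *For every sequence of positive weights with $T_n\to\infty$, the following hold.*

*(i) $D_n=L_0^{-1}\prod_{i\le n}(1-\Delta_i/C)_+$. In particular, $P_n\le (L_n/L_0)\,e^{-(L_n-L_0)/C}\to0$.*

*(ii) We have*
$$\frac{p_n}{T_n}+\frac{1-p_n}{L_n}\le\frac1{L_{n-1}},\qquad\text{with equality if }\Delta_n\le C.\tag{3.2}$$
*Consequently $\sum_{k\ge n}P_{k-1}p_k/T_k\le D_{n-1}$, with equality if all weights are at most $C$.*

*(iii) $\sum_{n\ge1}D_{n-1}(W_n\wedge C)\le1-s/L_0$ and $\sum_{n\ge1}P_{n-1}(W_n\wedge C)\le t-s+2C$.*

*Proof.* If $\Delta_n=0$, then $p_n=0$ and $L_n=L_{n-1}$. Otherwise $T_n=L_{n-1}+\Delta_n-C$. For $0<\Delta_n\le C$ this gives $T_n\le L_{n-1}$, and
$$\frac{p_n}{T_n}=\frac{\Delta_n}{CL_{n-1}},\qquad \frac{1-p_n}{L_n}=\frac{C-\Delta_n}{CL_{n-1}}.$$
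For $\Delta_n>C$ it gives $T_n>L_{n-1}$ and $p_n=1$. This proves (i) and (3.2). Multiplying (3.2) by $P_{n-1}$ yields $P_{n-1}p_n/T_n\le D_{n-1}-D_n$, and summing completes (ii).

For (iii), let $B_n=W_n-\Delta_n$ be the part of the $n$-th cycle that lies below $t$. Then $\sum_nB_n=t-s$ and $W_n\wedge C\le B_n+\Delta_n\wedge C$. By (i),
$$D_{n-1}(\Delta_n\wedge C)=C(D_{n-1}-D_n).$$
Since $D_{n-1}\le1/L_0$, the first sum is at most $(t-s+C)/L_0=1-s/L_0$.

Multiplying the last display by $L_{n-1}$, and using $\Delta_nD_n\le(\Delta_n\wedge C)D_{n-1}$, we get
$$P_{n-1}(\Delta_n\wedge C)=C(P_{n-1}-P_n+\Delta_nD_n)\le C(P_{n-1}-P_n)+C^2(D_{n-1}-D_n).$$
Hence the second sum is at most $t-s+C+C^2/L_0\le t-s+2C$. ∎

### 3.2 A Non-Asymptotic Bound

**Theorem 3.2 (Bias of the ceiling rule).** *For all $t\ge0$ and $C>0$, Algorithm 1 satisfies*
$$b(\tau)\le\mathcal E(C),\qquad \mathbb E[\tau]\le\frac{t+2C}{\mu(1-\mathcal E(C))}.$$
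*If $W\le C$ almost surely, then $\hat q_\tau(h)$ is exactly unbiased for every $f$-integrable $h$. If $t>0$ and $\sigma^2=\mathbb E[W_1^2(h(X_1)-q)^2]<\infty$, then*
$$\mathbb E[(\hat q_\tau(h)-q)^2]\le\sigma^2\,\mathbb E[\tau]/t^2 .$$

*Proof.* We keep a general initial weight $s$. The variables $D_{n-1}$ and $P_{n-1}$ are independent of $X_n$, so taking expectations in Lemma 3.1(iii) gives
$$\mu\sum_{n\ge1}\mathbb E[D_{n-1}]\le\frac{1-s/L_0}{1-\mathcal E(C)},\qquad \mathbb E[\tau]=\sum_{n\ge1}\mathbb E[P_{n-1}]\le\frac{t-s+2C}{\mu(1-\mathcal E(C))}.\tag{3.3}$$

By Lemma 3.1(ii), the conditional mean of $\mathbb I(\tau\ge n)/T_\tau$ given the proposals is at most $D_{n-1}$. Hence, for $h\ge0$ and $v\ge0$,
$$\mathbb E\Big[\frac{v+\sum_{n\le\tau}W_nh(X_n)}{T_\tau}\Big]\le\frac v{L_0}+\sum_{n\ge1}\mathbb E[D_{n-1}]\,\mu q\le\frac v{L_0}+\Big(1-\frac s{L_0}\Big)\frac q{1-\mathcal E(C)}.\tag{3.4}$$

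With $s=v=0$, this says that $(1-\mathcal E(C))\rho_\tau\le1$. Therefore $\rho_\tau-1\le\mathcal E(C)\rho_\tau$, and
$$b(\tau)=\mathbb E_f[(\rho_\tau-1)_+]\le\mathcal E(C).$$
If $W\le C$, then $\mathcal E(C)=0$ and $\rho_\tau=1$.

The last claim uses the argument of [8]. The rule cannot stop before $T_n>t$, so $|\hat q_\tau(h)-q|\le t^{-1}|\sum_{n\le\tau}W_n(h(X_n)-q)|$. Wald's second identity concludes the proof. ∎

If $C\to\infty$ with $C=o(t)$, the cost is $(1+o(1))\,t/\mu$ and the mean square error is at most $(1+o(1))\,\sigma^2/(\mu t)$. These are the first-order values for the first-passage rule.

**Remark 3.3 (Adaptive proposals).** Suppose that $X_n$ is drawn from a proposal $g_n$ chosen from $X_1,\dots,X_{n-1}$, with the same null sets as $f$, and that $W_n=f_\propto(X_n)/g_n(X_n)\le C$. Then $T_n\to\infty$ by the martingale law of large numbers. For bounded $h$, the equality in Lemma 3.1(ii) gives
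$$\mathbb E[\hat q_\tau(h)]=\sum_n\mathbb E[D_{n-1}W_nh(X_n)]=q\cdot\mu\sum_n\mathbb E[D_{n-1}].$$
Taking $h\equiv1$ shows that the factor multiplying $q$ equals $1$. The estimator is therefore still exactly unbiased.

**Example 3.1.** As in [3, Chapter 5], let $f_\propto(x)=xe^{-x}$ and $g(x)=e^{-x}$. Then $W\sim Exp(1)$ and $\mathcal E(C)=e^{-C}$. With $t=960$ and $C=20$, Algorithm 1 uses fewer than $1001$ proposals on average and has bias below $2.1\cdot10^{-9}$. Its mean square error is below $1.09\,\sigma^2/1000$. The first-passage rule with $t=1000$ uses $1001$ proposals on average, and the bound of [3, Theorem 6.2], applied to $h-1/2$, is about $1.3\cdot10^{-4}$.

We will also use the rule to prolong an existing run. To *restart with window* $C'$ at time $k$ means to continue with Algorithm 1, taking $s=t=T_k$ and window $C'$. The first $k$ samples stay in the estimator.

**Lemma 3.4 (Restart).** *Let $0\le h\le1$ and $0\le a\le q-\mathcal E(C')$, and put $M_n=\sum_{i\le n}W_i(h(X_i)-a)$. After a restart at time $k$ with window $C'$, conditionally on the past,*
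$$\mathbb E\Big[\frac{M_\tau}{T_\tau}\Big]\ge\frac{M_k}{T_k+C'},\qquad \mathbb E[\tau-k]\le\frac{2C'}{\mu(1-\mathcal E(C'))}.$$

*Proof.* The second bound is (3.3). For the first, apply (3.4) to $1-h$, with $v=(1-a)T_k-M_k$ and $L_0=T_k+C'$. Since $1-q\le(1-a)(1-\mathcal E(C'))$, we obtain
$$1-a-\mathbb E[M_\tau/T_\tau]\le1-a-M_k/L_0 .\qquad ∎$$

## 4 The Least Possible Bias

A point of weight $y$ that arrives when the accumulated weight is $s$ receives a share of at most $y/(s+y)$, whatever happens afterwards. Integrating over $s\in[0,u]$ suggests that a run of total weight $u$ can give such points at most a fraction $\log(1+u/y)$ of their target mass. Our main result says that this is asymptotically the only obstruction.

**Theorem 4.1 (Least bias).** *For every $\eta\in(0,1)$ and all sufficiently large $n$,*
$$\Psi\big((1+\eta)\mu n\big)\ \le\ b^*(n)\ \le\ \Psi\big((1-\eta)\mu n\big).$$

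Both bounds rely on comparing a renewal sum with a logarithm. Let
$$m(y)=\mu^{-1}\,\mathbb E[y\log(1+W/y)],$$
which increases to $1$ as $y\to\infty$. For a stopping time $\kappa\ge0$, let
$$\ell_\kappa(y)=\mu\,\mathbb E\Big[\sum_{n=1}^{\kappa}\frac1{T_{n-1}+y}\Big].$$

**Lemma 4.2.** *For all $y>0$, we have $m(y)\,\ell_\kappa(y)\le\mathbb E[\log(1+T_\kappa/y)]\le\ell_\kappa(y)$.*

*Proof.* Write $\log(1+T_\kappa/y)=\sum_{n\le\kappa}\log(1+W_n/z_n)$, where $z_n=T_{n-1}+y$. Given the past, the $n$-th term has mean $\mu\,m(z_n)/z_n$. Since $m(y)\le m(z_n)\le1$, the claim follows. ∎

We also need an elementary fact. For each $\eta\in(0,1/2)$ there is $c_\eta<1$ such that
$$\log(1+(1-\eta)z)\le c_\eta\log(1+z),\qquad 0<z\le4.\tag{4.1}$$
Indeed, the ratio of the two logarithms is continuous, is smaller than $1$, and tends to $1-\eta$ at $0$. Taking $z=4$ also shows that $c_\eta\log5>1$.

### 4.1 The Lower Bound

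**Proposition 4.3.** *Every stopping rule with $\mathbb E[\tau]\le n$ satisfies*
$$\rho_\tau(x)\le\frac1{m(w(x))}\log\Big(1+\frac{\mu n}{w(x)}\Big)\quad\text{for $f$-almost every }x.$$

*Proof.* On $\{\tau\ge k\}$ we have $T_\tau\ge T_{k-1}+W_k$. This event and $T_{k-1}$ are jointly independent of $X_k$, so (2.1) gives $\rho_\tau(x)\le\ell_\tau(w(x))$. Now apply Lemma 4.2, Jensen's inequality, and Wald's identity $\mathbb E[T_\tau]=\mu\,\mathbb E[\tau]$. ∎

*Proof of the lower bound in Theorem 4.1.* Take $\eta<1/2$. Let $u=\mu n/(1-\eta)$ and $A=\{w>u/(e-1)\}$. For large $n$, we have $m(w)\ge c_\eta$ on $A$. Proposition 4.3 and (4.1) then give $\rho_\tau\le\log(1+u/w)$ on $A$. Hence
$$b(\tau)\ge\mathbb E_f[(1-\rho_\tau)\mathbb I_A]\ge\Psi(u).$$
Since $\eta$ is arbitrary and $\Psi$ is decreasing, the lower bound follows. ∎

### 4.2 The Upper Bound

We first treat a single test function and a single sign of the error. A separation argument will then give a rule that works for all test functions at once.

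The construction uses the ceiling rule with a narrow window, so that ordinary weights cause no bias. The rare larger weights are treated separately, which disturbs the contribution of the earlier samples. We compensate by occasionally stopping when the running average is high and continuing when it is low, as in the optimal stopping problem of Chow and Robbins [5].

**Proposition 4.4.** *Fix $\eta\in(0,1/2)$. There is $t_0$ such that, for every $t\ge t_0$ and every $h$ with $0\le h\le1$, some stopping rule satisfies*
$$\mathbb E[\tau]\le(1+3\eta)\,t/\mu,\qquad \mathbb E[\hat q_\tau(h)]\ge q-\Psi((1-\eta)t).$$

*Proof.* Put $\delta=\Psi((1-\eta)t)$ and $a=q-\delta$. If $a\le0$, take $\tau=1$. Otherwise define
$$Z_n=W_n(h(X_n)-a),\qquad M_n=Z_1+\dots+Z_n .$$
We must achieve $\mathbb E[M_\tau/T_\tau]\ge0$.

Let $C=\eta t$, and let $L_n,p_n,P_n,D_n$ be as in Section 3, with $s=0$. Put $\beta=\mathbb P(W>C)$. Since $\mu<\infty$, we have $\beta t\to0$. All asymptotic estimates below are uniform in $h$.

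**Step 1: the rule.** The *main phase* consists of rounds $n=1,2,\dots$, each of which makes one of two moves.

- **(a)** With probability $r_n=\min\{1,2\beta L_{n-1}/C\}$, leave the main phase before drawing $X_n$. Stop if $M_{n-1}>0$. Otherwise restart with window $2L_{n-1}$.
- **(b)** With the remaining probability, draw $X_n$.
  - If $W_n\le C$, stop with probability $p_n$, and otherwise go to the next round.
  - If $W_n>C$, leave the main phase. Stop if $Z_n>0$, and otherwise restart with window $2L_{n-1}$.

Since $M_0=0$, the rule never stops at time $0$. Let $\kappa$ be the number of draws in the main phase. Call an exit *exceptional* if it is caused by move (a) or by a weight larger than $C$, and let $\gamma$ be the probability of such an exit.

**Step 2: the cost.** Given the proposals, round $n$ is reached with probability at most $P_{n-1}$. By (3.3),
$$\mathbb E[\kappa]\le(1+2\eta+o(1))\frac t\mu,\qquad \lambda:=\mu\,\mathbb E\Big[\sum_{n\le\kappa}\frac1{L_{n-1}}\Big]\le\frac1{1-\mathcal E(C)}.\tag{4.2}$$

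With $z=(T_n-t)_+/t$, Lemma 3.1(i) gives
$$P_nL_n^2\le t^2(2+z)^3e^{-2z}\le Kt^2e^{-T_n/t}$$
for an absolute constant $K$. Moreover, $\sum_{n\ge0}\mathbb E[e^{-T_n/t}]=1/\mathbb E[1-e^{-W/t}]\sim t/\mu$. Hence $\sum_n\mathbb E[P_nL_n^2]=O(t^3)$. As $L_n\ge t$, also $\sum_n\mathbb E[P_nL_n]=O(t^2)$.

Once reached, round $n$ produces an exceptional exit with probability at most $r_n+\beta\le3\beta L_{n-1}/C$. Therefore $\gamma=O(\beta t)\to0$.

Lemma 3.4 applies to every restart, because $\mathcal E(2L_{n-1})\le\Psi(t)\le\delta$. A restart in round $n$ thus costs $O(L_{n-1})$ further draws on average, and restarts contribute $O(\beta t^2)=o(t)$ draws in total. Together with (4.2), this proves the bound on $\mathbb E[\tau]$.

**Step 3: the drift.** We define a score $Y_n$ after round $n$. While the main phase continues, $Y_n=M_n/L_n$. When the main phase ends, at time $\kappa$, the score is frozen: at $M_\kappa/T_\kappa$ if we stop, and at $M_\kappa/(T_\kappa+C')$ if we restart with window $C'$. Then $Y_0=0$ and $|Y_n|\le1$, and Lemma 3.4 gives
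$$\mathbb E[M_\tau/T_\tau]\ge\mathbb E[Y_\infty].$$

Suppose that round $n$ is reached, and write $T,L,M$ for $T_{n-1},L_{n-1},M_{n-1}$. Since $L-T\ge C$, move (a) increases the score by at least
$$\frac{MC}{L^2}\quad\text{if }M>0,\qquad\qquad\frac{|M|}{2L}\quad\text{if }M\le0.\tag{4.3}$$

Now consider move (b). If $W_n\le C$, the equality in (3.2) shows that the mean of the new score, given $X_n$, is $M_n/L$. If $W_n>C$, the new score is $\theta M_n$, where $\theta=1/T_n$ for $Z_n>0$ and $\theta=1/(T_n+2L)$ otherwise. Since $\mathbb E[Z_n]=\mu\delta$, the mean increment under move (b) is
$$\frac{\mu\delta}L+\mathbb E\Big[Z_n\Big(\theta-\frac1L\Big);W_n>C\Big]+M\,\mathbb E\Big[\theta-\frac1L;\,W_n>C\Big].\tag{4.4}$$

As $0\le\theta\le1/C$, the last term is at least $-\beta M/L$ if $M>0$, and at least $-\beta|M|/C$ if $M\le0$. If $r_n=2\beta L/C$, then $r_n$ times the gain (4.3) covers this loss. If $r_n=1$, move (b) does not occur.

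In the middle term of (4.4), the part with $Z_n\le0$ is nonnegative, because $\theta<1/L$ there. Summing the remaining terms over the rounds, we obtain
$$\mathbb E[Y_\infty]\ge\delta\lambda+\mathbb E_f\big[(h-a)_+\,(\ell_\kappa(w)-\lambda);\,w>C\big]\ge\delta\lambda-\mathbb E_f\big[(\lambda-\ell_\kappa(w))_+\big].\tag{4.5}$$
The sums converge absolutely because $\mathbb E[\kappa]<\infty$.

**Step 4: conclusion.** If the exit is not exceptional, then $T_\kappa>t$. Lemma 4.2 therefore gives $\ell_\kappa(y)\ge(1-\gamma)\log(1+t/y)$. For large $t$, we have $\lambda>0$ and $(1-\gamma)(1-\mathcal E(C))\ge c_\eta$. By (4.2),
$$\frac{\ell_\kappa(y)}\lambda\ge c_\eta\log\Big(1+\frac ty\Big)\overset{(*)}{\ge}\min\Big\{1,\ \log\Big(1+\frac{(1-\eta)t}y\Big)\Big\},$$
where $(*)$ follows from (4.1) if $t/y\le4$, and from $c_\eta\log5>1$ otherwise. Hence
$$\mathbb E_f[(\lambda-\ell_\kappa(w))_+]\le\lambda\,\Psi((1-\eta)t)=\lambda\delta,$$
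and (4.5) gives $\mathbb E[Y_\infty]\ge0$. ∎

*Proof of the upper bound in Theorem 4.1.* Take $\eta<1/2$. Let $t=\mu n/(1+3\eta)\ge t_0$ and $\delta=\Psi((1-\eta)t)$, and suppose that $b^*(n)>\delta$.

The set $\mathcal K=\{\rho_\tau:\mathbb E[\tau]\le n\}\subset L^1(f)$ is convex, since two rules can be mixed by an initial coin toss. It does not meet the open ball of radius $2b^*(n)$ around the constant function $1$. By the Hahn–Banach theorem, there is a function $\varphi$ with $|\varphi|\le1$ such that
$$\mathbb E_f[\varphi(1-\rho)]\ge2b^*(n)\qquad\text{for all }\rho\in\mathcal K .$$
For $h=(1+\varphi)/2$, every rule with $\mathbb E[\tau]\le n$ then satisfies $q-\mathbb E[\hat q_\tau(h)]\ge b^*(n)>\delta$. This contradicts Proposition 4.4.

Thus $b^*(n)\le\Psi\big(\tfrac{1-\eta}{1+3\eta}\,\mu n\big)$ for large $n$. Since $\eta$ is arbitrary, the upper bound follows. ∎

### 4.3 The Cost of a Prescribed Bias

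Let $G(x)=\mathbb P_f(w>x)$ be the tail of the weight under the target, and let $n^*(\delta)=\inf\{n:b^*(n)\le\delta\}$.

**Corollary 4.5.** *A rule with finite expected cost and $b(\tau)=0$ exists if and only if $W$ is bounded. If $W$ is unbounded, then $n^*(\delta)\sim\Psi^{-1}(\delta)/\mu$ as $\delta\to0$. Moreover, in that case:*

1. *If $G$ is regularly varying with index $-\alpha\le0$, then*
$$b^*(n)\sim G(\mu n)\int_0^1(e^v-1)^\alpha\,\mathrm dv .$$
2. *If $G(cx)/G(x)\to0$ for every $c>1$, then*
$$n^*(\delta)\sim\frac{e-1}\mu\,\inf\{x:G(x)\le\delta\}.$$

*Proof.* The bounded case is Theorem 3.2. If $W$ is unbounded, then $\Psi$ is positive, continuous and strictly decreasing. Theorem 4.1 and the monotonicity of $b^*$ give the first two claims.

Next, note that
$$\Psi(u)=\int_0^1G\Big(\frac u{e^v-1}\Big)\mathrm dv\le G\Big(\frac u{e-1}\Big).$$
Statement 1 follows by dominated convergence. For statement 2, fix $c>1$. Restricting the integral to $e^v-1\ge(e-1)/c$ bounds $\Psi(u)$ below by a positive multiple of $G(cu/(e-1))$. Hence, for large $u$,
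$$G\big(c^2u/(e-1)\big)<\Psi(u)\le G\big(u/(e-1)\big).$$
We conclude by inverting these bounds and letting $c\downarrow1$. ∎

**Example 4.1.** In Example 3.1, $G(x)=(1+x)e^{-x}$. Thus $n^*(\delta)\sim(e-1)\log(1/\delta)$, whereas a bias of order $t^{-2}$ corresponds to a cost of order $\delta^{-1/2}$.

## 5 Comparison with the Optimum and Limitations

The rule behind Theorem 4.1 depends on $f$ and $g$ and is not explicit. We now show that Algorithm 1, which only looks at the observed weights, is never far from it.

**Theorem 5.1 (Near-optimality of the ceiling rule).** *For $t=0$ and every $C>0$, Algorithm 1 satisfies*
$$b(\tau)\le\Psi\big((e^{m(C)}-1)\,C\big).$$
*Consequently, for every unbounded $W$, a suitable window gives bias at most $\delta$ at expected cost at most*
$$\Big(\frac2{e-1}+o(1)\Big)\,n^*(\delta),\qquad\delta\to0 .$$

*Proof.* Write $\mathcal E=\mathcal E(C)$. Here $\Delta_n=W_n$, so $D_n=C^{-1}\prod_{i\le n}(1-W_i/C)_+$. Each factor has mean $1-\mu(1-\mathcal E)/C$, which gives
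$$\mathbb E\Big[\sum_{k\ge n}D_k\,\Big|\,X_1,\dots,X_n\Big]=\frac{CD_n}{\mu(1-\mathcal E)},\qquad \ell_\tau(C)=\mu\sum_{n\ge0}\mathbb E[D_n]=\frac1{1-\mathcal E}.\tag{5.1}$$

We first show that $\rho_\tau\ge1$ on $\{w\le C\}$. The term $P_{k-1}p_k/T_k$ equals $D_{k-1}W_k/C$ if $W_k\le C$. Otherwise it equals $D_{k-1}(T_{k-1}+C)/(T_{k-1}+W_k)$, which is at least $D_{k-1}C/W_k$. By Jensen's inequality,
$$\mathbb E\Big[\frac WC\wedge\frac CW\Big]=\frac\mu C\,\mathbb E_f\Big[\Big(1\wedge\frac Cw\Big)^2\Big]\ge\frac\mu C(1-\mathcal E)^2 .$$
On $\{W_n\le C\}$, we separate the term $k=n$ and use (5.1) for the terms $k>n$:
$$\mathbb E\Big[\frac{\mathbb I(\tau\ge n)}{T_\tau}\,\Big|\,X_1,\dots,X_n\Big]\ge(D_{n-1}-D_n)+(1-\mathcal E)D_n\ge(1-\mathcal E)D_{n-1}.$$
Now (2.1) and (5.1) give $\rho_\tau\ge1$ on $\{w\le C\}$.

If $y=w(x)>C$, the rule stops as soon as $x$ is drawn, so $\rho_\tau(x)=\ell_\tau(y)$. Let $V=\log(1+T_\tau/C)$. Lemma 4.2 and (5.1) give $\mathbb E[V]\ge m(C)$. Moreover,
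$$\log(1+T_\tau/y)=\log\big(1-C/y+(C/y)e^V\big)$$
is increasing and convex in $V$. By Lemma 4.2 and Jensen's inequality,
$$\rho_\tau(x)\ge\log\big(1+(e^{m(C)}-1)C/y\big).$$
Integrating $(1-\rho_\tau)_+$ proves the bias bound.

Finally, choose $C$ so that $(e^{m(C)}-1)C=\Psi^{-1}(\delta)$. Then $C\sim\Psi^{-1}(\delta)/(e-1)$, and the cost follows from Theorem 3.2 and Corollary 4.5. ∎

Table 1 summarizes the comparison. The fixed-size and first-passage columns report the generic orders from Section 2.2, under the assumptions of those results.

**Table 1.** Bias at a large expected cost $n$, with $\mu=1$.

| Weights | Fixed size | First passage | Ceiling rule (upper bound) | Best rule |
|---|---|---|---|---|
| Bounded | $n^{-1}$ | $n^{-2}$ | $0$ | $0$ |
| $G(x)=e^{-(1+o(1))x}$ | $n^{-1}$ | $n^{-2}$ | $e^{-(1+o(1))n/2}$ | $e^{-(1+o(1))n/(e-1)}$ |
| $G(x)\sim x^{-\alpha}$, $\alpha>2$ | $n^{-1}$ | $n^{-2}$ | $O(n^{-\alpha})$ | $\sim n^{-\alpha}\int_0^1(e^v-1)^\alpha\,\mathrm dv$ |

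**Remark 5.2 (Limitations).** Our cost is an expected number of proposals, not a hard budget. Like the threshold of RRS, the window is measured in units of the unnormalized weights, and certifying a numerical bias requires a bound on their tail.

Theorems 4.1 and 5.1 concern the bias alone. Our guarantee of first-order variance efficiency requires $C=o(t)$, and the bias bound is then $\mathcal E(C)$.

Lastly, the optimality is among stopping rules for the ordinary ratio estimator. Clipped rejection sampling, which discards proposals, has error at most $\mathcal E(C)$ at a cost of about $C/\mu$. For the light tails of Corollary 4.5(2), the factor $e-1$ is thus the exact price of keeping every proposal with its usual weight.

## 6 Conclusions

We determined the least bias of the RRS time-average estimator over all stopping rules, up to a factor $1+o(1)$ in the cost. The terms of order $1/n$ and $1/n^2$ in the classical expansions come from the particular stopping rules used. The unavoidable bias comes only from points whose weight exceeds a fraction $1/(e-1)$ of the expected total weight. A small change to the stopping test of RRS reaches the same bias at asymptotically less than $17\%$ extra cost, and removes the bias entirely for bounded weights.

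It remains open whether a single family of rules, using no information about $f$ and $g$ beyond the observed weights, can close the gap between $2$ and $e-1$.

## References

[1] H. P. Awad and P. W. Glynn. On the theoretical comparison of low-bias steady-state estimators. *ACM Trans. Model. Comput. Simul.* 17(1), 2007.

[2] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

[3] T. Bozzi. *Regenerative Rejection Sampling.* Master's project, arXiv:2603.12299, 2026.

[4] G. Cardoso, S. Samsonov, A. Thin, E. Moulines and J. Olsson. BR-SNIS: Bias reduced self-normalized importance sampling. arXiv:2207.06364, 2022.

[5] Y. S. Chow and H. Robbins. On optimal stopping rules for $S_n/n$. *Illinois J. Math.* 9:444–454, 1965.

[6] G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

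[7] D. B. Lahiri. A method of sample selection providing unbiased ratio estimates. *Bull. Int. Statist. Inst.* 33:133–140, 1951.

[8] K. Łatuszyński, B. Miasojedow and W. Niemiro. Nonasymptotic bounds on the estimation error for regenerative MCMC algorithms. arXiv:0907.4915, 2009.

[9] S. Malefaki and G. Iliopoulos. On convergence of importance sampling and other properly weighted samples to the target distribution. arXiv:math/0505045, 2005.

[10] M. S. Meketon and P. Heidelberger. A renewal theoretic approach to bias reduction in regenerative simulations. *Management Science* 28:173–181, 1982.

[11] H. Midzuno. On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.* 3:99–107, 1952.

[12] S. Shin, J. Pang and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
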